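# A Polynomial-Time Approximation Scheme for Connected Subgraph Defense Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a connected subgraph defense game, each of $k$ attackers picks a vertex of a connected $n$-vertex graph, and a defender tries to catch them by scanning a connected subgraph with $\lambda$ vertices. Akrida, Deligkas, Melissourgos and Spirakis showed how to approximate the equilibrium defense ratio within a factor of $2+\frac{\lambda-3}{n}$. We reduce this factor to $1+\varepsilon$ for every fixed $\varepsilon>0$. Our algorithm is deterministic and runs in polynomial time on every connected graph, with $\lambda$ part of the input. It also returns an attack strategy that certifies the guarantee. This is possible even though the defender's best-response problem has no approximation scheme unless $\mathtt P=\mathtt{NP}$. We further prove that deciding whether a graph is defense-optimal is $\mathtt{NP}$-hard, as Akrida et al. conjectured, and that no fully polynomial approximation scheme exists unless $\mathtt P=\mathtt{NP}$.

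## 1 Introduction

Security software can often inspect only a small part of a network at a time. If that part is predictable, an intruder will avoid it. The operator must therefore randomize, and the quality of her policy is determined by the node that she inspects least often. This paper asks how close to the best policy an efficient algorithm can get.

**The Network Security Game.** We work in the model of Akrida, Deligkas, Melissourgos and Spirakis [1]. There are $k$ *attackers*, each choosing a vertex, and one *defender*, choosing a connected subgraph with $\lambda$ vertices. All players may randomize. An attacker is caught when her vertex lies in the defender's subgraph. Each attacker wants to escape, and the defender wants to catch as many as possible. The *defense ratio* is $k$ divided by the expected number of attackers caught.

### 1.1 Our results

The main algorithmic result of [1] for general graphs is a defense strategy whose defense ratio is within a factor of $2+\frac{\lambda-3}{n}$ of the equilibrium ratio. We achieve the factor $1+\varepsilon$, for every connected graph and every $\lambda$ (Theorem 2). The running time is $n^{f(\varepsilon)}$, where $f$ does not depend on $\lambda$. The function $f$ grows very quickly, so unlike the linear-time algorithm of [1], ours is of theoretical interest only.

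Unless $\mathtt P=\mathtt{NP}$, the running time cannot be made polynomial in $1/\varepsilon$ as well. The reduction that shows this also confirms Conjecture 1 of [1], that recognizing defense-optimal graphs is $\mathtt{NP}$-hard (Theorem 3).

Best responses of the defender are hard to approximate within some constant factor (Observation 1), so we solve a weaker problem. Given attack weights and a target, we either find a response that nearly reaches the target, or *redistribute* the weights so that no response reaches it (Theorem 1). The redistribution averages the weights over clusters whose diameter is much smaller than their size.

The response is found by a dynamic program that handles a tree exactly, except for some pieces of small total diameter. Inside a cluster, these pieces can be replaced by a part of a breadth-first search tree. Outside the clusters, we show that they can be deleted and their weight recovered nearby at almost the same cost.

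### 1.2 Related work

Mavronicolas et al. [12] studied the case $\lambda=2$. Akrida et al. [1] introduced general $\lambda$, gave an exact algorithm with running time polynomial in $\binom n\lambda$, and obtained their approximation by covering a spanning tree along a depth-first traversal. We reuse that covering idea in Lemmas 2(a) and 7(a).

Approximate best responses yield approximately optimal strategies in zero-sum games; see Freund and Schapire [7] and Hellerstein, Lidbetter and Pirutinsky [9]. Here the best-response problem is a budgeted tree problem, for which constant factors were obtained by Johnson, Minkoff and Phillips [10], and the factor 2 by Paul et al. [13]. For the related $k$-MST problem, Garg's factor 2 [8, 5] was recently improved [15]. By Observation 1, better best-response algorithms alone cannot give a scheme. We know of no earlier approximation scheme for the game.

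Two of our tools come from work on paths. Giving up a little weight to save a fraction of the *excess* length is an idea from orienteering, due to Blum et al. [4] and refined by Chen and Har-Peled [6]. Bentert et al. [3] used distances from a few vertices as coordinates in order to find disjoint shortest paths. Lochet, Ramanujan and Saurabh [11] and Amiri [2] recursively cut such coordinate spaces for the directed version of that problem. The cutting step in Lemma 3 is of the same kind; we iterate it to handle arbitrary trees. Section 4 uses the classical Vitali covering argument.

## 2 Preliminaries

**The game.** Throughout, $G=(V,E)$ is connected, $n=|V|\ge2$, and $1\le\lambda\le n$. A *$\lambda$-subgraph* is a connected set of $\lambda$ vertices. Every smaller connected set extends to one. A defense strategy $q$ is a distribution over $\lambda$-subgraphs, and $p_v$ is the probability that it covers $v$. An attack strategy is a distribution $t$ over $V$.

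**Definition 1 (MaxMin probability [1]).** $p^*(G):=\max_q\min_v p_v$.

Every equilibrium $S^*$ has defense ratio $\mathrm{DR}(G,S^*)=1/p^*(G)$ [1, Lemma 1]. Let $\mathrm{val}(t)$ be the maximum of $t(H)$ over all $\lambda$-subgraphs $H$. For all $q$ and $t$,
$$\min_v p_v\le p^*(G)\le\mathrm{val}(t),\qquad \mathrm{val}(t)\ge 1/n. \tag{1}$$

**Notation.** We write $d$ for distance in $G$, and $\mathrm{Ball}(c,r)=\{v:d(c,v)\le r\}$. A graph $F$ has $|F|$ vertices and $\|F\|$ edges. In set operations and weights, $F$ stands for its vertex set. Its diameter $\mathrm{diam}(F)$ is measured with $d$. All vertex weights are nonnegative. Those passed to subroutines become polynomially bounded integers after multiplication by a common denominator, and we do this scaling tacitly.

We use Garg's theorem [8, 5]: in a graph with nonnegative edge costs, a cheapest tree with at least a given number of vertices can be approximated within a factor of 2 in deterministic polynomial time. The following consequence is standard [10].

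**Lemma 1.** *There is a polynomial-time algorithm* Quota *with the following behavior. Given a nonempty root set $Z$, integer weights $w$ in unary, and an integer $\kappa\le w(V)$, it finds a subgraph $F\supseteq Z$ with $w(F)\ge\kappa$, every component of which meets $Z$. The number of edges of $F$ is at most twice the minimum possible.*

*Proof.* Identify $Z$ into one root of weight $w(Z)$. Add $w(V)+1$ both to this weight and to $\kappa$, which forces the root into the solution. Give the edges cost 1, and attach to each vertex $n+1$ zero-cost leaves per unit of weight. Ask for a tree whose number of vertices is at least $n+1$ times the new quota. ∎

**Lemma 2.** *Let $T$ be a tree with $m$ edges.*

*(a) For real $s>0$, its vertices can be covered by at most $2m/s+1$ subtrees with at most $\lceil s\rceil$ vertices each.*

*(b) For an integer $s\ge1$, it is the union of at most $m/s+1$ edge-disjoint subtrees with fewer than $2s$ edges each.*

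*(c) If $w(T)>0$ and $0<\varepsilon<1$, there is a nonempty set of at most $1/\varepsilon$ vertices whose removal leaves components of weight at most $\varepsilon w(T)$.*

*(d) Every nonempty vertex set $Z$ extends to a set $Z^+$ of at most $2|Z|$ vertices such that cutting $T$ at $Z^+$ gives edge-disjoint subtrees, called bridges, each containing one or two vertices of $Z^+$, called its ends. After uniting the one-ended bridges that have the same end, at most $4|Z|$ subtrees remain.*

*Proof.* For (a), divide the $2m+1$ positions of a depth-first walk into blocks of $\lceil s\rceil$.

For (b), root $T$ and take a deepest vertex with at least $s$ edges below it. Each of its branches has at most $s$ edges, so some group of branches has between $s$ and $2s-1$ edges. Split this group off and repeat.

For (c), repeatedly select a deepest vertex whose subtree weighs more than $\varepsilon w(T)$, and delete that subtree.

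For (d), add the vertices of degree at least 3 in the minimal subtree containing $Z$. The two-ended bridges then form the edges of a tree on $Z^+$. ∎

## 3 Trees of Small Excess

This section gives a dynamic program that competes with any tree, apart from a family of pieces of small total diameter. We must allow the tree to visit a vertex of $G$ more than once.

**Definition 2 (Drawn tree).** A *drawn tree* is a tree $T$ together with a map from its nodes to $V$ that sends adjacent nodes to adjacent vertices. A nonempty set of its nodes are *terminals*. Distances and weights refer to images, and each vertex of $G$ contributes its weight once.

An *end* of a subtree $B$ is a node of $B$ that is a terminal or is incident with an edge of $T$ outside $B$. A *piece* is a subtree with at least one edge and at most two ends. Every piece has at least one end.

**Definition 3 (Excess).** A drawn tree is a *$(z,X)$-tree* if it has at most $z$ terminals and is the union of at most $z$ edge-disjoint subtrees $T_h$, its *limbs*, with the following properties. Every node shared by two limbs is a terminal. Each $T_h$ contains terminals $a_h,b_h$, possibly equal, and the total *excess* $\sum_h(\|T_h\|-d(a_h,b_h))$ is at most $X$.

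An *$M$-region* is a nonempty intersection of at most $M$ sets of the form $\{v:r\le d(c,v)\le r'\}$. There are $n^{O(M)}$ such regions. For a region $R$, let $T[R]$ be the forest induced by the nodes drawn in $R$. A *boundary edge* of $R$ is an edge of $T$ with exactly one node in $T[R]$. A *portal* of $R$ is a node of $T[R]$ that is a terminal or lies on a boundary edge. Every component of $T[R]$ contains a portal.

A *dissection* is a binary hierarchy of regions with root $V$, in which every non-leaf region is the disjoint union of its two children.

**Lemma 3.** *For every $z$ and $0<\gamma<1$ there is a constant $M$ such that every $(z,X)$-tree $T$ has a dissection into $M$-regions, each with at most $M$ boundary edges, with the following property. For each leaf $R$, the edges of $T[R]$ are partitioned into at most $M$ pieces, each inside a limb, and the family $\mathcal B$ of all these pieces satisfies*
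$$\sum_{B\in\mathcal B}\|B\|\le2X,\qquad\sum_{B\in\mathcal B}\mathrm{diam}(B)\le\gamma X.$$

*Proof.* **The cutting step.** Take a region $R$, a number $0<\xi<1$, and edge-disjoint paths in $T[R]$ from $u_j$ to $v_j$, for $j=1,\dots,g$. An edge *crosses the wall* $(j,r)$ if its nodes are at distances $r$ and $r+1$ from $u_j$. Starting with $R$, split any current leaf $R'$ along any wall crossed by at least one and at most $g/\xi$ edges of $T[R']$. Continue while this is possible.

Each resulting region $R'$ is described by $g$ more distance intervals than $R$. Consider a boundary edge of $R'$ that was separated by a split imposing an upper bound on $d(u_j,\cdot)$. That split was the last one to impose such a bound on $R'$, since a smaller bound would exclude both nodes of the edge. The same holds for lower bounds. Thus at most $2g$ splits contribute boundary edges, and $R'$ has at most $2g^2/\xi$ more boundary edges than $R$.

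On path $j$, designate one edge for each wall $(j,r)$ with $0\le r<d(u_j,v_j)$. Let $m'$ be the number of edges of $T[R]$ that remain inside leaves. If a designated edge remains, more than $g/\xi$ remaining edges cross its wall. Each edge crosses at most $g$ walls, so at most $\xi m'$ designated edges remain. Hence
$$m'\le\frac{\|T[R]\|-\sum_jd(u_j,v_j)}{1-\xi}. \tag{2}$$

**Iteration.** First cut $V$, using the $a_h$–$b_h$ paths of the limbs and $\xi=1/2$. By (2), at most $2X$ edges remain.

For any current leaf $R$, apply Lemma 2(d) to each component of each $T_h[R]$, taking its portals as $Z$. This partitions the edges of $T[R]$ into pieces. Their number is at most $4z$ times the number of portals. Put $\gamma'=\gamma/4$, and call $R$ *finished* if the diameters of these pieces sum to at most $\gamma'\|T[R]\|$.

In each further round, cut every unfinished leaf with $\xi=\gamma'/2$, using in each piece a path between two nodes that attain its diameter. By (2), the number of edges inside unfinished leaves is multiplied by at most $(1-\gamma')/(1-\gamma'/2)\le1-\gamma'/2$. After $\lceil(2/\gamma')\ln(1/\gamma')\rceil$ rounds, this number is at most $2\gamma'X$.

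The finished and the unfinished leaves now each contribute at most $2\gamma'X$ to the sum of diameters. By induction on the rounds, the numbers of distance intervals, boundary edges and pieces per region are bounded in terms of $z$ and $\gamma$. ∎

**Lemma 4.** *Fix $z$, $\gamma$ and $J$. Given integer weights $w_1,\dots,w_J$ in unary, one can compute in polynomial time a list of connected subgraphs of $G$ with the following property. Let $T$ be any $(z,X)$-tree, and let $\mathcal B$ be its family from Lemma 3. For each $B\in\mathcal B$, let $B^*$ be any connected subgraph of $G$ containing the ends of $B$. Then some member $F$ of the list contains all terminals of $T$ and satisfies*
$$\|F\|\le\|T\|-\sum_B\|B\|+(2J+1)\sum_B\|B^*\|,$$
$$w_j(F)\ge w_j(T)-\sum_Bw_j(B\setminus B^*)\qquad(1\le j\le J).$$

*Proof.* A *pattern* is any graph on at most $z+3M$ vertices of $V$; its edges need not belong to $E$. A graph $F$ *realizes* a graph $\Pi$ if it contains all vertices of $\Pi$, connects the endpoints of each edge of $\Pi$, and has a vertex of $\Pi$ in every component. This relation is transitive and is preserved by taking unions on both sides.

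We fill a table indexed by an $M$-region $R$, a pattern $\Pi$, and integer quotas $0\le\kappa_j\le w_j(R)$. An entry stores a subgraph $F$ of $G$ that realizes $\Pi$ and has $w_j(F\cap R)\ge\kappa_j$ for all $j$. We process regions in order of size and keep the candidate with the fewest edges, if there is one. Candidates are of two kinds.

1. Choose a pattern $\Pi'$ that realizes $\Pi$. Take its vertices and a shortest path for each of its edges. For each $j$, add the output of Quota with root set $V(\Pi')$, weights $w_j$ restricted to $R$, and quota $\kappa_j$. For an empty pattern and zero quotas, take the empty graph.
2. Choose a partition of $R$ into two $M$-regions, and one entry for each, with quotas summing to $\kappa$ and patterns $\Pi_1,\Pi_2$. Choose a set $E_0\subseteq E$ of at most $M$ edges such that $\Pi_1\cup\Pi_2\cup E_0$ realizes $\Pi$. Take the union of $E_0$ and the two stored subgraphs.

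This takes polynomial time. The list consists of the connected subgraphs stored for $R=V$.

Now fix the dissection of $T$. Let $W$ be the image of $T$ with all the sets $B\setminus B^*$ removed. For a region $R$ of the dissection, let $\Pi_R$ consist of the images of its portals, with two joined when the portals lie in the same component of $T[R]$. We claim that the entry with pattern $\Pi_R$ and quotas $w_j(W\cap R)$ has at most
$$\|T[R]\|+\sum_{B\subseteq T[R]}\big((2J+1)\|B^*\|-\|B\|\big)$$
edges.

If $R$ is a leaf, let $\Pi'$ consist of the portals and the ends of the pieces, with an edge between the ends of each two-ended piece. It realizes $\Pi_R$. Its shortest paths have at most $\sum_{B\subseteq T[R]}\|B^*\|$ edges in total. The graphs $B^*$, together with $V(\Pi')$, contain $W\cap R$ and form a feasible solution to each of the $J$ quota problems. Lemma 1 gives the claim.

If $R$ has children $R_1,R_2$, let $E_0$ be the images of the edges of $T$ between them. Then $\Pi_{R_1}\cup\Pi_{R_2}\cup E_0$ realizes $\Pi_R$, and the claim follows by induction.

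Finally, $\Pi_V$ is a clique on the images of the terminals, so the corresponding entry is connected. ∎

## 4 Clusters

In this section, fix weights $y$ on $V$. Assume that $1/\varepsilon\ge100$ is an integer and that $\lambda\ge1/\varepsilon$. We use the following constants, which depend only on $\varepsilon$:
$$\delta=\varepsilon^2,\qquad\theta=\frac{\varepsilon^2}{30},\qquad N=\frac{26}{\varepsilon\theta},\qquad\tau_i=\big(8(3+1/\theta)\big)^i,$$
$$C=\frac{8\tau_{N+1}(N+1)}{\varepsilon},\qquad\alpha=\frac{\delta}{7CN},\qquad K=\frac2{\varepsilon\alpha},\qquad\Lambda=\frac K\varepsilon.$$
A *price* is one of the numbers $\varepsilon/\lambda,2\varepsilon/\lambda,\dots,1/\lambda$. It should be read as an amount of weight per scanned vertex.

### 4.1 The construction

We construct sets $\emptyset=U_0\subseteq U_1\subseteq\dots\subseteq U_{N+1}$ and integer vertex weights $0=\nu_0\le\nu_1\le\dots\le\nu_{N+1}$, called *charges*.

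**Definition 4 (Cluster).** The *clusters of level $i$* are the components of $G[U_i]$. A cluster $D$ has *density* $y(D)/|D|$. Its *width* $\omega(D)$ is one plus the largest distance in the graph $G[D]$. We fix one vertex of $D$ as its *anchor*. For $\mu\ge0$, put
$$w^i_\mu(v)=\begin{cases}y(v)&\text{if }v\notin U_i,\\ \max\{0,\,y(D)-\mu|D|\}&\text{if $v$ is the anchor of a level-$i$ cluster }D,\\0&\text{otherwise.}\end{cases}$$

Given $U_i$ and $\nu_i$, start with $\nu_{i+1}=\nu_i$ and do the following for every price $\rho$.

1. For each vertex $c$ and integer $1\le r\le\delta\lambda$, run Lemma 4 with $z=2$, $\gamma=\varepsilon/(4\Lambda)$ and the single weight function $w^i_\rho$ restricted to $\mathrm{Ball}(c,r)$. Call the ball *$(i,\rho)$-rich* if it has at least $Kr$ vertices and some listed subgraph $Q\ni c$ satisfies
$$w^i_\rho(Q\cap\mathrm{Ball}(c,r))\ge\rho(\|Q\|+Kr). \tag{3}$$
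2. Scan the rich balls in order of decreasing radius, and select each one that is disjoint from those already selected.
3. Weight the centers of the selected balls by their radii, and all other vertices by zero. Call a selected center $c$ *abundant* if the quota $\lceil\alpha\lambda\rceil$ is feasible and Quota, rooted at $c$, meets it with at most $2\delta\lambda$ edges. Every vertex within distance $2\delta\lambda$ of an abundant center is called *$(i,\rho)$-supplied*.
4. For each selected ball whose center $c$ is not abundant, add its radius to $\nu_{i+1}(c)$.

Then run Quota for $\nu_{i+1}$ from every single root and with every feasible quota $\kappa\ge1$. Let $U_{i+1}$ be the union of $U_i$ and all outputs with at most $2\tau_{i+1}\kappa$ vertices.

The construction takes polynomial time. By Lemma 1, every level has two properties.

- **(U1)** Every connected set $S$ with $|S|\le\tau_i\nu_i(S)$ lies in $U_i$.
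- **(U2)** $U_i$ is a union of connected sets $S$ with $|S|\le2\tau_i\nu_i(S)$.

Let $\Omega_i(S)$ be the total width of the level-$i$ clusters that meet $S$.

**Lemma 5.** *Let $0\le i\le N$.*

*(a) An $(i,\rho)$-rich ball whose center is not $(i,\rho)$-supplied lies in $U_{i+1}$.*

*(b) Every level-$i$ cluster has $\omega(D)\le|D|/N$. Every connected set $S$ with $|S|\le\lambda$ has $\Omega_i(S)\le\lambda/N$. In particular, $\omega(D)\le\delta\lambda$.*

*(c) Every connected set $S\not\subseteq U_{i+1}$ has $\Omega_i(S)\le\frac{\theta}{1+\theta}|S|$.*

*Proof.* If a ball of radius $r$ adds charge to $\nu_{i+1}(c)$, then $\mathrm{Ball}(c,3r)\subseteq U_{i+1}$, by (U1) applied to shortest paths from $c$. The rich ball in (a) meets a selected ball of no smaller radius. Their centers are within distance $2\delta\lambda$, so the selected center is not abundant and is charged. This proves (a).

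We next show that every level-$i$ cluster $D$ contains a connected set $S_D$ with
$$\omega(D)\le|S_D|\le8\tau_i\nu_i(S_D). \tag{4}$$
Take a shortest path of $G[D]$ with $\omega(D)$ vertices. For each of its vertices, take a set from (U2) containing it; these sets lie in $D$. Greedily select disjoint ones $S_1,S_2,\dots$ in order of decreasing size. The set of each path vertex meets some $S_j$ of no smaller size, and we assign the vertex to that $S_j$. Vertices assigned to $S_j$ are pairwise within distance $3(|S_j|-1)$ in $G[D]$, so there are at most $3|S_j|$ of them. The union $S_D$ of the path and the $S_j$ therefore has at most $4\sum_j|S_j|\le8\tau_i\nu_i(S_D)$ vertices. This gives (4).

For a connected set $S$, let $\sigma$ be the sum of $|S_D|$ over the clusters meeting $S$. Joining each such $S_D$ to $S$ inside $D$ gives a connected set $S^+\supseteq S$ with
$$|S^+|\le|S|+2\sigma,\qquad\Omega_i(S)\le\sigma\le8\tau_i\nu_i(S^+). \tag{5}$$
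If $S\not\subseteq U_{i+1}$, then (U1) gives $|S^+|>\tau_{i+1}\nu_{i+1}(S^+)\ge(3+1/\theta)\sigma$. Hence $|S|\ge(1+1/\theta)\sigma$, which proves (c).

For (b), note that $\nu_i$ comes from at most $(N+1)/\varepsilon$ families of disjoint balls. A charged ball of radius $r$ with center in $D$ lies in $D$ and has at least $Kr$ vertices. Each family thus puts charge at most $|D|/K$ on $D$. By (4), $\omega(D)\le C|D|/K\le|D|/N$.

Each family puts charge less than $\alpha\lambda$ on any tree with at most $\delta\lambda$ edges, since otherwise a charged center in that tree would be abundant. By Lemma 2(a), the family puts charge at most $\alpha(2|S^+|/\delta+\lambda)$ on $S^+$. For $|S|\le\lambda$, (5) now gives
$$\sigma\le\frac{C\alpha}{\delta}(3\lambda+4\sigma)=\frac{3\lambda+4\sigma}{7N},$$
so $\sigma\le\lambda/N$. Taking $S$ to be a single vertex gives the last assertion of (b). ∎

### 4.2 Crossing and covering clusters

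The next lemma says that the vertices of $U_i$ are almost free when they serve only to connect vertices outside $U_{i+1}$.

**Lemma 6.** *Let $i\le N$, and let $P$ and $Q$ be intersecting connected sets. Some connected set contains $Q$ and $P\setminus U_{i+1}$ and has at most $|Q|+(1+\theta)|P\setminus(Q\cup U_i)|$ vertices.*

*Proof.* Start with $S=Q$. While some $v\in P\setminus U_{i+1}$ is outside $S$, take a shortest path from $v$ to $S$ in $G[P\cup U_i\cup S]$. Let $I$ be this path without its last vertex, and add $I$ to $S$.

Since the path is shortest, $|I\cap D|\le\omega(D)$ for every level-$i$ cluster $D$. Since $v\in I$, Lemma 5(c) gives $|I|\le(1+\theta)|I\setminus U_i|$. The sets $I\setminus U_i$ from different steps are disjoint subsets of $P\setminus(Q\cup U_i)$. ∎

Let $y^i$ equal $y$ outside $U_i$, and equal the density of $D$ at every vertex of a level-$i$ cluster $D$. Then $y^i(V)=y(V)$. The algorithm will be able to assume that
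$$y(S)<13\quad\text{for every connected set $S$ with }|S|\le3\lambda. \tag{6}$$

**Lemma 7.** *Let $i\le N$.*

*(a) Given a level-$i$ cluster $D$, a vertex $v\in D$ and an integer $0\le s\le|D|$, one can find in polynomial time a connected subset of $D$ that contains $v$, has at most $s+\omega(D)$ vertices, and has $y$-weight at least $s\,y(D)/|D|$.*

*(b) If (6) holds and $S$ is connected with $|S|\le\lambda$, then*
$$y^i(S)\le13,\qquad\sum_{D\cap S\ne\emptyset}\omega(D)\frac{y(D)}{|D|}\le\frac{13}N,$$
*where the sum is over level-$i$ clusters.*

*Proof.* (a) For $s=0$, take $\{v\}$. Otherwise list in preorder a breadth-first search tree of $G[D]$ rooted at $v$. Some cyclic interval of $s$ vertices has weight at least $s\,y(D)/|D|$. Add the ancestors of its first vertex. The resulting set is closed under taking ancestors, and is therefore connected.

(b) Extend $S$ by applying (a) in every cluster that it meets, with $v\in S\cap D$. Use $s=|S\cap D|$ for the first inequality, and $s=N\omega(D)\le|D|$ for the second. In both cases Lemma 5(b) shows that the extension has at most $3\lambda$ vertices, so (6) applies. ∎

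### 4.3 Exchanging weight at a given price

Near a supplied vertex, weight can be collected at almost the rate $\rho$ (Lemma 8). Away from supplied vertices, most of a tree of small diameter can be discarded at almost that rate, except for its edges inside $U_{i+1}$ (Lemma 9).

**Lemma 8.** *Let $H$ be a connected set containing an $(i,\rho)$-supplied vertex, and let $0\le A\le\lambda$. In polynomial time one can add at most $A$ vertices to $H$ and obtain a connected set of $y$-weight at least $\min\{1,\ y(H)+\rho(A-10\varepsilon\lambda)\}$.*

*Proof.* Assume $y(H)<1$. Take an abundant center $c$ within distance $2\delta\lambda$ of $H$. Its quota subgraph has at most $2\delta\lambda$ edges and contains the centers of disjoint rich balls with total radius at least $\alpha\lambda$. Let $Q_j$ be the subgraphs certifying (3) for these balls, and let $W$ be the union of the intersections of the $Q_j$ with their respective balls. Then
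$$w^i_\rho(W)\ge\rho\Big(\sum_j\|Q_j\|+K\alpha\lambda\Big).$$

Let $W'$ consist of $W\setminus U_i$ and all level-$i$ clusters $D$ whose anchor lies in $W$ and has positive $w^i_\rho$-weight. Then $y(W')=w^i_\rho(W)+\rho\sum_D|D|$. By Lemma 5(b), all of $W'$ is within distance $4\delta\lambda$ of $c$, and hence within $6\delta\lambda$ of $H$.

The union of the quota subgraph, the $Q_j$ and these clusters has a spanning tree with $m\le2\delta\lambda+\sum_j\|Q_j\|+\sum_D|D|$ edges. Since $K\alpha=2/\varepsilon$ and $\rho\lambda\ge\varepsilon$,
$$y(W'\setminus H)\ge\rho(m-2\delta\lambda+2\lambda/\varepsilon)-1\ge\rho(m+\lambda).$$

Split the spanning tree by Lemma 2(b) with $s=\lceil\varepsilon\lambda\rceil$. Assign each vertex of $W'\setminus H$ to one part containing it, and discard the parts that receive no vertex. A remaining part $F$ can be attached to $H$ with at most $\|F\|+6\delta\lambda$ new vertices; call this number its cost. Each cost is at most $4\varepsilon\lambda$, and the costs sum to at most $(1+6\varepsilon)(m+\lambda)$.

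Add parts in decreasing order of assigned weight per unit cost, stopping before the total cost exceeds $A$. If all parts fit, the gain is at least $\rho\lambda$. Otherwise it is at least $\rho(A-4\varepsilon\lambda)/(1+6\varepsilon)\ge\rho(A-10\varepsilon\lambda)$. ∎

**Lemma 9.** *Let $i\le N$ and let $\rho$ be a price. Let $B$ be a tree in $G$ with at most $\lambda$ edges, one or two terminals, and no $(i,\rho)$-supplied vertex. Let $u(B)$ count its edges with both endpoints in $U_{i+1}$. Then some connected subgraph $B^*$ of $G$ contains the terminals and satisfies*
$$\|B^*\|\le u(B)+\|B\|/\Lambda+\Lambda\,\mathrm{diam}(B),$$
$$w^i_\rho(B\setminus B^*)\le\rho\big((1+3\varepsilon)\|B\|+4u(B)\big).$$

*Proof.* We maintain a tree on a subset of the vertices of $B$, initially $B$ itself. It may acquire new edges, and an edge $ab$ has length $d(a,b)$. Its pieces and their ends are defined as in Definition 2. An edge is *heavy* if it is an original edge with an endpoint outside $U_{i+1}$, and *light* otherwise. For a piece $P$, let $m(P)$ be the number of its heavy edges and $l(P)$ the total length of its light edges.

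While some piece has $m(P)\ge\Lambda\,\mathrm{diam}(P)$, choose an inclusion-minimal one. Delete its edges and all its vertices other than its ends. If it has two ends, join them by a new light edge. Every step removes heavy edges, so the process stops. We claim that each chosen piece satisfies
$$w^i_\rho(P)\le\rho\big((1+2\varepsilon)m(P)+4l(P)\big). \tag{7}$$

The piece $P$ has at least two edges, so it is the union of two smaller pieces. Indeed, take an end $a$: split at $a$ if it has degree at least 2 in $P$, and otherwise split off the edge at $a$. By minimality, every piece $P'\subseteq P$, including $P$ itself, therefore has $m(P')\le2\Lambda\,\mathrm{diam}(P')$.

Put $r=\mathrm{diam}(P)$ and let $c$ be an end of $P$. Then $1\le r\le\lambda/\Lambda\le\delta\lambda$. The ball $\mathrm{Ball}(c,r)$ contains $P$, so it has at least $Kr$ vertices and is not contained in $U_{i+1}$. By Lemma 5(a), it is not $(i,\rho)$-rich.

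Expand the light edges of $P$ into shortest paths. With the ends of $P$ as terminals, this gives a $(2,m(P)+l(P))$-tree. Consider a piece $B'$ of its family from Lemma 3, for $\gamma=\varepsilon/(4\Lambda)$. Remove from $B'$ the expanded paths that it contains only in part. If any edges remain, they correspond to a piece inside $P$, because each new end replaces an end of $B'$ in the interior of a removed path. Hence $B'$ has at most $2\Lambda\,\mathrm{diam}(B')$ heavy edges. Summing over the family,
$$\sum_{B'}\|B'\|\le l(P)+\tfrac\varepsilon2\big(m(P)+l(P)\big).$$

Apply Lemma 4 with $J=1$, replacing each $B'$ by its own image. The list computed for $\mathrm{Ball}(c,r)$ contains a subgraph $Q\ni c$ with
$$w^i_\rho(Q\cap\mathrm{Ball}(c,r))\ge w^i_\rho(P),\qquad\|Q\|\le(1+\varepsilon)m(P)+(3+\varepsilon)l(P).$$
Since the ball is not rich, (3) fails for $Q$. Together with $Kr\le\varepsilon m(P)$, this proves (7).

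A new light edge has length at most $m(P)/\Lambda$. So all light edges that ever exist have total length at most $u(B)+\|B\|/\Lambda$. Each edge is deleted at most once. Summing (7) and using $4/\Lambda\le\varepsilon$ bounds the weight of the deleted vertices as required.

The final tree is a single vertex or is itself a piece, so it has at most $\Lambda\,\mathrm{diam}(B)$ heavy edges. Expanding its light edges into shortest paths gives $B^*$. ∎

## 5 Approximation scheme for $p^*(G)$

We keep the constants of Section 4, and now use Lemmas 3 and 4 with
$$z=4/\varepsilon,\qquad\gamma=\theta/(2\Lambda),\qquad J=1/\varepsilon+1.$$

Fix a level $i$, a price $\rho$, and integers $0\le X,A\le\lambda$. Call a level-$i$ cluster *narrow* if its width is at most $\theta X$. Let $\tilde w_\mu$ be $w^i_\mu$ with the weights of the anchors of all non-narrow clusters set to zero.

The *completion* of a connected subgraph $F$ with budget $A$ is built as follows. Scan, in order of decreasing density, the narrow clusters that have density at least $\rho$ and anchor in $F$. Add each cluster $D$ whole and subtract $|D|$ from the budget. At the first cluster that does not fit, apply Lemma 7(a) at its anchor, with $s$ equal to the remaining budget, and stop. If all clusters fit, $\rho>\varepsilon/\lambda$, and $F$ contains an $(i,\rho-\varepsilon/\lambda)$-supplied vertex, spend the remaining budget by Lemma 8. The completion is connected and has at most $|F|+A+\theta X$ vertices.

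**Algorithm 1 (Responding or redistributing).**

*Require:* $G$, $\lambda$, and weights $y$.

*Ensure:* One of the two outcomes of Theorem 1.

1. If $\lambda<1/\varepsilon$, enumerate all $\lambda$-subgraphs. Return one of weight at least 1 if there is one, and otherwise return $\bar y=y$.
2. If $y(V)\ge13$, run Quota from each vertex with quota 13. If an output has at most $6\lambda$ edges, cover it by at most 13 $\lambda$-subgraphs using Lemma 2(a), and return the heaviest.
3. Construct $U_0,\dots,U_{N+1}$.
4. For every $i<N$ and every $(i,1/\lambda)$-supplied vertex $v$, form a candidate by applying Lemma 8 to $\{v\}$ with budget $\lambda-1$.
5. For every $i<N$, price $\rho$, and integers $0\le X\le\lambda$ and $1\le A\le\lambda$, run Lemma 4 with the $J$ weight functions $\tilde w_\mu$, where $\mu=\rho+j\varepsilon/A$ and $0\le j\le1/\varepsilon$. The completions of the listed subgraphs are candidates.
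6. Run Lemma 4 with the single weight function $y$. The listed subgraphs are also candidates.
7. If a candidate has at most $\lambda$ vertices and $y$-weight at least $1-20\varepsilon$, extend it to a $\lambda$-subgraph and return it. Otherwise return $\bar y=\frac1N\sum_{i=0}^{N-1}y^i$.

**Theorem 1.** *Fix $\varepsilon$ such that $1/\varepsilon\ge100$ is an integer. Let the weights $y$ be integer multiples of $1/Y$ for a positive integer $Y$. In time polynomial in $n$, $Y$ and $y(V)$, Algorithm 1 returns either*

*(a) a $\lambda$-subgraph $H$ with $y(H)\ge1-20\varepsilon$, or*

*(b) weights $\bar y$ with $\bar y(V)=y(V)$ such that $\bar y(H)<1$ for every $\lambda$-subgraph $H$.*

*Proof.* The running time follows from the preceding lemmas, and the outputs of lines 1 and 2 are correct. If the algorithm passes line 2, then (6) holds by Lemma 1. Also $\bar y(V)=y(V)$. It remains to show that if a tree $T$ in $G$ with $\lambda$ vertices has $\bar y(T)\ge1$, then some candidate passes the test in line 7.

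**Step 1: Creating slack.** Apply Lemma 2(c) to $T$ and $\bar y$, followed by Lemma 2(d). We obtain a set $Z^+$ of at most $2/\varepsilon$ vertices. The interior of each bridge, meaning its part outside $Z^+$, weighs at most $\varepsilon\bar y(T)$. A bridge $P$ with ends $a,b$, possibly equal, has excess $\|P\|-d(a,b)$. Let $X$ be the total excess.

Order the bridges of positive excess by increasing ratio of interior weight to excess. Take the shortest prefix whose excess is at least $\varepsilon X$. Without its last member, this prefix has interior weight at most $\varepsilon\bar y(T)$. So the whole prefix has interior weight at most $2\varepsilon\bar y(T)$.

Replace each bridge of the prefix by a shortest path between its ends. Then unite the one-ended bridges that have the same end. This gives trees $P_1,\dots,P_L$ in $G$, where $L\le4/\varepsilon$ and $P_h$ has ends $a_h,b_h$. Their total excess is at most $X$, their union $V'$ is connected, and
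$$\sum_h\|P_h\|\le\lambda-1-\varepsilon X,\qquad\bar y(V')\ge1-2\varepsilon. \tag{8}$$

**Step 2: Choosing a level.** Let $\ell_i(h)$ be the minimum number of edges of a tree in $G$ containing $a_h$, $b_h$ and $P_h\setminus U_i$. Put $\ell_i=\sum_h\ell_i(h)$. We have
$$d(a_h,b_h)\le\ell_{i+1}(h)\le\ell_i(h)\le\|P_h\|,$$
and so $\sum_{i=0}^{N-1}(\ell_i-\ell_{i+2})\le2X$. Thus at most $2/\theta$ levels have $\ell_i-\ell_{i+2}>\theta X$. By Lemma 7(b), they contribute at most $26/(\theta N)=\varepsilon$ to $\bar y(V')$. Hence some $i<N$ satisfies
$$\ell_i-\ell_{i+2}\le\theta X,\qquad y^i(V')\ge1-3\varepsilon. \tag{9}$$
Fix this $i$. From now on, clusters have level $i$.

**Step 3: Setting aside a budget for the clusters.** For each $h$, consider the $a_h$–$b_h$ paths $Q$ in $G$ such that $Q\setminus U_i\subseteq P_h$ and $|Q\cap D|\le|P_h\cap D|$ for every cluster $D$. The path inside $P_h$ is one of them. Let $Q_h$ be a shortest one. Then $|Q_h\cap D|\le\omega(D)$, since otherwise we could shortcut inside $D$ between the first and last visits to $D$. Define
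$$s_D=\sum_h\big(|P_h\cap D|-|Q_h\cap D|\big),\qquad A_0=\sum_Ds_D,\qquad e=\sum_h|P_h\setminus(Q_h\cup U_i)|.$$
Then $A_0+e=\sum_h(\|P_h\|-\|Q_h\|)\le X$. Applying Lemma 6 to each pair $P_h,Q_h$ gives
$$\ell_{i+1}\le\sum_h\|Q_h\|+(1+\theta)e\le\sum_h\|P_h\|-A_0+\theta X. \tag{10}$$

Call a cluster *used* if $s_D\ge\omega(D)/\theta$. The used clusters have total width at most $\theta X$, so they are all narrow.

Let $S_h$ be a tree attaining $\ell_i(h)$. A used cluster $D$ meets some $P_h$. Either $P_h\subseteq D$, so that $a_h\in D$, or a vertex of $P_h\setminus U_i$ is adjacent to $D$. In both cases the anchor of $D$ is within distance $\omega(D)$ of $S_h$. For each used cluster, extend one such tree $S_h$ by a shortest path to the anchor.

Glue disjoint copies of the extended trees at their ends, in the same way as the $P_h$ were joined at $Z^+$. The result is a $(z,2X)$-tree $S$ with terminals $Z^+$ and $\|S\|\le\ell_i+\theta X$. By (8), (9) and (10),
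$$\|S\|\le\ell_{i+2}+2\theta X,\qquad\|S\|+A_0\le\lambda-1-\varepsilon X+3\theta X. \tag{11}$$

Put $s'_D=\min\{s_D,|D|\}$ for used clusters and $s'_D=0$ for the others. Since $|V'\cap D|\le s_D+L\omega(D)$ and $L\le1/\theta$, we have $|V'\cap D|\le s'_D+2\omega(D)/\theta$. By (9) and Lemma 7(b),
$$y(V'\setminus U_i)+\sum_Ds'_D\frac{y(D)}{|D|}\ge1-3\varepsilon-\frac{26}{\theta N}=1-4\varepsilon. \tag{12}$$
For every $\mu\ge0$, we have $s'_D\,y(D)/|D|\le\mu s'_D+\max\{0,y(D)-\mu|D|\}$. The tree $S$ contains $V'\setminus U_i$ and the anchors of all used clusters. Therefore
$$\tilde w_\mu(S)+\mu A_0\ge1-4\varepsilon\qquad\text{for all }\mu\ge0. \tag{13}$$

**Step 4: Choosing a price.** If some vertex is $(i,1/\lambda)$-supplied, line 4 produces a candidate with at most $\lambda$ vertices and weight at least $1-1/\lambda-10\varepsilon\ge1-11\varepsilon$, and we are done.

Otherwise, let $\rho$ be the smallest price for which $S$ contains no $(i,\rho)$-supplied vertex. If $\rho>\varepsilon/\lambda$, then some node of $S$ is drawn at an $(i,\rho-\varepsilon/\lambda)$-supplied vertex. Make one such node an additional terminal. The tree $S$ is still a $(z,2X)$-tree.

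**Step 5: Pruning the pieces.** Let $\mathcal B$ be the family of Lemma 3 for $S$, and put $b=\sum_B\|B\|$. Then $b\le\min\{4X,\lambda\}$ and $\sum_B\mathrm{diam}(B)\le2\gamma X$. Each $B$ lies in one limb, so it is a tree in $G$.

We first bound $\sum_Bu(B)$, with $u$ as in Lemma 9. Let $Q$ be a shortest path in $G$ between the ends of $B$, and root $B$ at an end. The vertices of $B\setminus(Q\cup U_{i+1})$ have distinct parent edges, none of which is counted by $u(B)$. By Lemma 6 at level $i+1$, some tree contains the ends of $B$ and $B\setminus U_{i+2}$ and has at most
$$\mathrm{diam}(B)+(1+\theta)(\|B\|-u(B))$$
edges. Replacing every $B$ by this tree turns limb $h$ into a connected graph containing $a_h$, $b_h$ and $P_h\setminus U_{i+2}$. Hence
$$\ell_{i+2}\le\|S\|-\sum_Bu(B)+\theta b+2\gamma X.$$
With (11), this gives $\sum_Bu(B)\le8\theta X$.

Now apply Lemma 9 to each $B$, with its ends as terminals. Using $\Lambda\ge4/\theta$, $\rho\le1/\lambda$ and $32\theta\le\varepsilon$, we get
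$$\sum_B\|B^*\|\le8\theta X+4X/\Lambda+2\Lambda\gamma X\le10\theta X,$$
$$\sum_Bw^i_\rho(B\setminus B^*)\le\rho\big((1+3\varepsilon)b+32\theta X\big)\le\rho b+4\varepsilon. \tag{14}$$

**Step 6: Finding the candidate.** Put $A=A_0+b$. Since $b\le\|S\|$, (11) gives $A\le\lambda$.

If $A=0$, then $\mathcal B$ is empty, and $y(S)\ge1-4\varepsilon$ by (12). By Lemma 4 and (11), line 6 gives a successful candidate.

Let $A\ge1$, and consider line 5 for our $i,\rho,X,A$. Let $F$ be the listed subgraph that Lemma 4 provides for $S$ and the graphs $B^*$. By (11),
$$\|F\|+A+\theta X\le\lambda-1-\varepsilon X+\big(4+10(2J+1)\big)\theta X\le\lambda-1.$$
So the completion of $F$ has at most $\lambda$ vertices.

For $\mu\ge\rho$ we have $\tilde w_\mu\le w^i_\rho$. By (13) and (14), each value of $\mu$ in line 5 satisfies
$$\tilde w_\mu(F)+\mu A\ge\tilde w_\mu(S)+\mu A_0+(\mu-\rho)b-4\varepsilon\ge1-8\varepsilon.$$
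It follows that
$$\tilde w_\mu(F)+\mu A\ge1-9\varepsilon\qquad\text{for all real }\mu\ge\rho. \tag{15}$$
Indeed, this is immediate if $\mu\ge\rho+1/A$. Otherwise round $\mu$ up to the next value in line 5. This does not increase $\tilde w_\mu(F)$, and it increases $\mu A$ by at most $\varepsilon$.

Suppose that some cluster does not fit during the completion, and let $\mu$ be its density. The completion collects $y(F\setminus U_i)$, the whole clusters, and at least $\mu$ per unit of remaining budget. These amounts sum to $\tilde w_\mu(F)+\mu A$, which is at least $1-9\varepsilon$ by (15).

Suppose instead that all clusters fit, leaving a budget $A'$. The weight collected so far is at least $\tilde w_\rho(F)+\rho(A-A')\ge1-9\varepsilon-\rho A'$. If $\rho=\varepsilon/\lambda$, this is at least $1-10\varepsilon$. Otherwise $F$ contains the additional terminal from Step 4. Lemma 8 then either reaches weight 1, or adds at least
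$$(\rho-\varepsilon/\lambda)(A'-10\varepsilon\lambda)\ge\rho A'-11\varepsilon.$$
In every case the completion has weight at least $1-20\varepsilon$. ∎

We now combine Theorem 1 with the multiplicative weights method [7] to obtain our main result.

**Theorem 2.** *For every fixed $\varepsilon_0>0$ there is a deterministic algorithm that, given a connected graph $G$ and any $1\le\lambda\le n$, computes in time polynomial in $n$ a defense strategy $q$ and an attack strategy $t$ with*
$$\min_vp_v\le p^*(G)\le\mathrm{val}(t)\le(1+\varepsilon_0)\min_vp_v.$$
*In particular, for any number of attackers, every strategy profile $S$ in which the defender plays $q$ satisfies $\mathrm{DR}(G,S)\le(1+\varepsilon_0)\,\mathrm{DR}(G,S^*)$.*

*Proof.* Choose $\varepsilon\le\varepsilon_0/48$ such that $1/\varepsilon\ge100$ is an integer. We first show that, for any rational distribution $x$ on $V$, we can compute a $\lambda$-subgraph $H$ and an attack strategy $t$ with
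$$x(H)\ge(1-22\varepsilon)\,\mathrm{val}(t). \tag{16}$$

Put $W=2n/\varepsilon$ and $\hat x(v)=\lfloor Wx(v)\rfloor$. Then $\hat x(V)\ge(1-\varepsilon)W\ge n/\varepsilon$. Run Algorithm 1 on $\hat x/Y$ for $Y=1,2,\dots$, until it first returns weights $\bar y$. This happens by $Y=2W$, when the total weight is too small for outcome (a).

Let $t=\bar y/\bar y(V)$. Then $\mathrm{val}(t)<Y/\hat x(V)$, and (1) gives $Y>1/\varepsilon$. The run for $Y-1$ returned a $\lambda$-subgraph $H$, and
$$x(H)\ge\frac{(1-20\varepsilon)(Y-1)}W\ge(1-20\varepsilon)(1-\varepsilon)^2\frac Y{\hat x(V)}.$$
This proves (16).

Give every vertex weight 1 and perform $R=\lceil2n\ln n/\varepsilon^2\rceil$ rounds. In round $s$, let $x_s$ be the normalized weights, compute $H_s$ and $t_s$ satisfying (16), and multiply the weights in $H_s$ by $1-\varepsilon$. All numbers have polynomially many bits.

Let $q$ be uniform over the sequence $H_1,\dots,H_R$. Let $g=\min_sx_s(H_s)$, and let $t$ be the attack strategy from a round attaining this minimum. Then $g\ge(1-22\varepsilon)\mathrm{val}(t)\ge1/(2n)$.

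Each round multiplies the total weight by at most $1-\varepsilon g$. Hence $(1-\varepsilon)^{Rp_v}\le n\exp(-\varepsilon gR)$ for every vertex $v$. Since $-\ln(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$,
$$p_v\ge(1-\varepsilon)\Big(g-\frac{\ln n}{\varepsilon R}\Big)\ge(1-\varepsilon)^2g\ge(1-24\varepsilon)\,\mathrm{val}(t).$$
Together with (1) and $1/(1-24\varepsilon)\le1+\varepsilon_0$, this gives the stated inequalities. Against $q$, every attacker is caught with probability at least $\min_vp_v$, which gives the bound on the defense ratio. ∎

**Corollary 1.** *In the profile $(q,t,\dots,t)$ of Theorem 2, the defender cannot increase her payoff by more than a factor of $1+\varepsilon_0$, and no attacker can decrease her probability of being caught by more than that factor.*

*Proof.* Each attacker is caught with probability between $\min_vp_v$ and $\mathrm{val}(t)$. Her own deviation cannot bring this below $\min_vp_v$, and the defender's deviation cannot bring it above $\mathrm{val}(t)$. ∎

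## 6 Defense-Optimal Graphs and Limits of Approximation

Since $\sum_vp_v=\lambda$, we always have $p^*(G)\le\lambda/n$. The graph is *defense-optimal* when equality holds [1, Corollary 3].

**Theorem 3.** *Even for connected split graphs with $\lambda=n/2$, it is $\mathtt{NP}$-hard to distinguish $\mathrm{DR}(G,S^*)=2$ from $\mathrm{DR}(G,S^*)\ge2(1+1/n^2)$. Hence, with $\lambda$ part of the input, deciding defense-optimality is $\mathtt{NP}$-hard, and the equilibrium defense ratio has no fully polynomial approximation scheme unless $\mathtt P=\mathtt{NP}$.*

*Proof.* We reduce from Set Cover with $m\ge1$ elements, $s$ sets, and bound $c\ge1$, where every element lies in some set. We may assume $s=2c$. If $s<2c$, duplicate sets. If $s>2c$, add $s-2c$ new elements, each with its own singleton set, and raise $c$ by the same number.

Form a clique with one vertex for each set and one extra vertex $v_0$. Add a vertex for each element, adjacent to the sets containing it. Attach $m$ pendant leaves to every set vertex and $m-1$ to $v_0$. This is a connected split graph. Put $\lambda=c(m+1)+m=n/2$.

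If a cover exists, take one with exactly $c$ sets. These sets, their pendant leaves and all elements form a $\lambda$-subgraph. Its complement is also a $\lambda$-subgraph, so $p^*(G)=1/2$.

Now suppose that no cover exists. A $\lambda$-subgraph containing a pendant leaf also contains its neighbor. We claim that every $\lambda$-subgraph $H$ containing an element omits a pendant leaf of one of its vertices. Suppose not, and let $H$ contain $j\ge1$ elements and $c'$ sets. Let $\chi\in\{0,1\}$ indicate whether $v_0\in H$. Then
$$j+\chi m+c'(m+1)=m+c(m+1).$$
Reducing modulo $m+1$ gives $\chi=0$ and $j=m$, and so $c'=c$. Since $H$ is connected, its $c$ sets cover all elements, a contradiction.

Take an optimal defense strategy, and write $p^*(G)=1/2-\xi$. The nonnegative numbers $p_v-p^*(G)$ sum to $n\xi$, so any two vertex probabilities differ by at most $n\xi$. For a pendant leaf $v$ with neighbor $u$, the probability of covering $u$ but not $v$ is $p_u-p_v$. By the claim and a union bound, an element is covered with probability at most $n^2\xi$. Thus $1/2-\xi\le n^2\xi$, which gives $p^*(G)\le n^2/(2n^2+2)$. ∎

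Finally, we show that the redistribution in Theorem 1 cannot be replaced by computing near-optimal best responses.

**Observation 1.** *There is a constant $\xi>0$ such that, given $G$, $\lambda$ and $t$, it is $\mathtt{NP}$-hard to distinguish $\mathrm{val}(t)=1$ from $\mathrm{val}(t)\le1-\xi$.*

*Proof.* Petrank [14] proved that, for some $\zeta>0$, it is $\mathtt{NP}$-hard to distinguish 3-dimensional matching instances on $3c$ elements that have a perfect matching from those in which every matching has at most $(1-\zeta)c$ triples. We may assume that every element lies in a triple. Make the triples a clique and join each element to the triples containing it. Let $t$ be uniform on the elements, and let $\lambda=4c$.

A perfect matching gives $\mathrm{val}(t)=1$. Conversely, a $\lambda$-subgraph with $3c-j$ elements contains $c+j$ triples that cover them. In any ordering of these triples, at most $3(c+j)-(3c-j)=4j$ intersect an earlier one. The others form a matching with at least $c-3j$ triples. In the negative case, therefore, $j\ge\zeta c/3$, and we can take $\xi=\zeta/9$. ∎
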